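# A Dichotomy for Server Cloud Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Server Cloud Scheduling, each of the $n$ jobs of a task graph runs either on a single server or in a cloud with unlimited parallelism. Cloud time is charged against a budget, and an edge whose ends run on different sides causes a communication delay. Assuming P ≠ NP, we determine all minor-closed classes of task graphs on which the makespan can be approximated within a constant factor. If the class misses some planar graph, there is a $(2+\varepsilon)$-approximation. Otherwise, approximation within $n^\delta$ is NP-hard for an absolute constant $\delta>0$, even with unit sizes, three delay values and no budget restriction. We also give an $O(\sqrt{n\log n})$-approximation for arbitrary task graphs, show that the best ratio for graphs of height $H$ is $\Theta(H)$, and give a PTAS when treewidth and height are both bounded. All algorithms keep the budget exactly.

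## 1 Introduction

Scheduling with precedence constraints and communication delays is a classical subject. Offloading to a cloud gives it a particularly simple form: there are two places to compute, and a delay is paid whenever data moves between them. Maack, Meyer auf der Heide and Pukrop [1] formalized this as Server Cloud Scheduling (SCS). They designed approximation algorithms for several classes of task graphs. For general graphs they asked how well the makespan can be approximated, and whether the cost can be approximated if the deadline may be exceeded.

We determine how far the approach through graph classes can go. Among the classes closed under minors, a constant factor is possible exactly for those of bounded treewidth, unless P = NP. Every other such class is hard within a polynomial factor.

### 1.1 Problem

The input is a directed acyclic task graph on a set $\mathcal J$ of $n$ jobs, with one source and one sink. Job $j$ takes time $p_s(j)$ on the server and $p_c(j)$ in the cloud, and edge $(i,j)$ has a delay $c(i,j)$. These are nonnegative integers, except that source and sink have $p_s=0$ and $p_c=\infty$.

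A schedule gives each job a location and a start time. Server jobs are not preempted and must not overlap. The *lag* of an edge $(i,j)$ is the processing time of $i$ at its location, plus $c(i,j)$ if the locations of $i$ and $j$ differ. Job $j$ must start at least this long after $i$ starts. The *makespan* is the completion time of the sink, and the *cost* is the total processing time in the cloud. One minimizes either the makespan under a budget $b$, or the cost under a deadline $T$.

One notion covers both objectives. An algorithm has *stretch* $\alpha$ if, for every deadline $T$ that can be met, it returns a schedule of makespan at most $\alpha T$ whose cost is at most the optimal cost for deadline $T$.

Stretch $\alpha$ implies an $\alpha$-approximation for the makespan. Call $T$ successful if the output has makespan at most $\alpha T$ and cost at most $b$. Every $T\ge\mathrm{OPT}$ is successful, so binary search finds a successful $T\le \mathrm{OPT}$.

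The *height* $H$ is the largest number of jobs on a directed path. Minors, planarity and treewidth refer to the underlying undirected graph, including source and sink. *Unit sizes* means $p_s=p_c=1$ for all other jobs. Logarithms are binary.

### 1.2 Results

**Theorem 1.** *There is a constant $\delta>0$ such that the following holds for every minor-closed class $\mathcal C$ of graphs and for SCS with task graphs in $\mathcal C$.*

1. *If $\mathcal C$ misses some planar graph, there is a polynomial-time algorithm with stretch $2+\varepsilon$ for every fixed $\varepsilon>0$.*
2. *Otherwise it is NP-hard to approximate the makespan within $n^\delta$, even with unit sizes, three delay values and no budget restriction.*

In the second case it is also NP-hard to find any schedule that exceeds a feasible deadline by at most a factor $n^\delta$. Thus no approximation of the cost is possible with such resource augmentation.

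After some simple bounds in Section 2, we treat bounded treewidth in Section 3 and arbitrary graphs in Section 4. Section 5 creates a polynomial gap for monotone formulas, without using the PCP theorem. Section 6 transfers it to planar task graphs. Table 1 gives an overview.

**Table 1.** Overview of the results.

| Algorithmic results | Stretch |
|---|---|
| bounded treewidth | $2+\varepsilon$ |
| bounded treewidth and bounded height | $1+\varepsilon$ |
| planar and bounded height | $1+\varepsilon$ |
| arbitrary task graph | $\min\{2H,\ O(\sqrt{n\log n})\}$ |
| **Hardness results (unit sizes)** | **NP-hard makespan factor** |
| planar task graph | $n^\delta$ |
| height at most $H$, for fixed $H\ge12$ | $H/6-1$ |

### 1.3 Related Work

The paper [1] gives an FPTAS for the makespan on chains, on fully parallel graphs, and on graphs whose directed cuts have bounded size. It also gives a $(2+\varepsilon)$-approximation for extended chains. All these graphs have bounded treewidth. Its inapproximability result concerns the cost under a strict deadline.

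Ait Aba, Munier Kordon and Pallez [2] showed NP-hardness when both sides have unlimited parallelism. Without delays or a budget, constant factors are known for two resource types [3]. On identical machines, non-uniform delays rule out constant factors [4, 5].

Our lower bound passes through monotone formulas. Dinur and Safra [6] proved hardness within $2^{\log^{1-o(1)}N}$ for minimizing the number of true variables; see [7] for a recent account. A similar bound holds for the label cut problem [8]. Polynomial gaps were recently obtained for lattice and coding problems (see [9] and its references). Those reductions use linear equations, which monotone formulas cannot express.

We borrow several ideas. Marx [10] used hashing to bind a sparse assignment to a single choice. Section 5 also uses one-pass fingerprinting [11], Savitch's recursion [12], and search with backtracking [13]. The thresholding in Section 4 resembles the algorithms in [8, 14]. We combine it with one round of lifting [15], region growing [16], and balls scaled by LP values as in [17]. Section 6 overlays two planar drawings, in the spirit of Pach and Wenger [18].

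## 2 Preliminary Results - Server Sets

Let $X$ be the set of server jobs, and call an edge *cut* if exactly one of its ends is in $X$. We use three quantities:

- $\mathrm{load}(X)=\sum_{j\in X}p_s(j)$.
- $\mathrm{delay}(X)$ is the largest total delay of the cut edges on a directed path.
- $\mathrm{len}(X)$ is the largest sum of cut delays and cloud processing times on a directed path.

Each is a lower bound on the makespan. Graham's argument [19] gives a converse.

**Lemma 1.** *Given $X$, a schedule of makespan at most $\mathrm{load}(X)+\mathrm{len}(X)$ can be found in polynomial time.*

*Proof.* Start each cloud job as soon as it is ready, and never let the server idle while one of its jobs is ready. Walk back from the sink, always to a predecessor that determined the ready time. At every moment, a delay on this path is elapsing, a cloud job on it is running, or the server is busy. ∎

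Given $T$, call an edge *heavy* if its delay exceeds $T$. A schedule meeting the deadline cuts no heavy edge.

**Theorem 2.** *There is a polynomial-time algorithm with stretch $2H$.*

*Proof.* Consider the connected components of the heavy edges. Put on the server every component that contains a job with $p_c>T$. For the other components of load at most $T$, solve the fractional knapsack problem of saving as much cost as possible while the total load stays at most $T$. Round up the one fractional component. The cost is at most optimal, the load is at most $2T$, and $\mathrm{len}(X)\le(2H-3)T$. ∎

This algorithm is exact for $T=0$, so from now on $T>0$.

## 3 Task Graphs of Bounded Treewidth

Both algorithms in this section use the following standard dynamic program.

**Lemma 2.** *Suppose each job has polynomially many states, and each edge allows certain pairs of states. Let each state have a cost and a vector of constantly many, polynomially bounded, nonnegative integers. On graphs of bounded treewidth one can find in polynomial time, for every attainable sum of vectors, a cheapest allowed choice of states with that sum.*

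*Proof.* Compute a nice tree decomposition of bounded width [20]. Index the table of a bag by the states of its jobs and by the vector sum over the jobs already forgotten. Check an edge whenever both its ends are in the bag. Add the cost and vector of a job when it is forgotten. At a join, combine all pairs of entries that agree on the bag. All tables have polynomial size. ∎

### 3.1 A $(2+\varepsilon)$-approximation

**Theorem 3.** *For bounded treewidth and fixed $\varepsilon>0$, there is a polynomial-time algorithm with stretch $2+\varepsilon$.*

*Proof.* Let $\gamma=\varepsilon T/(2n)$. A state of $j$ consists of a location where $j$ takes time at most $T$, and a multiple $r(j)\in[0,T]$ of $\gamma$. Require
$$r(j)\ge r(i)+\mathrm{lag}(i,j)-\gamma\quad\text{for every edge},\qquad \sum_{j\in X}\lfloor p_s(j)/\gamma\rfloor\le T/\gamma .$$
Rounding down the start times of an optimal schedule satisfies these conditions, so Lemma 2 finds a solution of at most optimal cost. Its load is at most $T+n\gamma$. Summing the edge conditions along a path to the sink gives $\mathrm{len}(X)\le T+n\gamma$. Apply Lemma 1. ∎

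### 3.2 A PTAS for Bounded Height

We first make room for rounding errors. A schedule has *margin* $\sigma$ if it remains valid when every lag is increased by $\sigma$. We allow real start times, since rounding them all down to integers preserves validity.

**Lemma 3.** *For every $H$ and $\varepsilon\in(0,1]$ there is $\mu\in(0,\varepsilon]$ with the following property. If a graph of height at most $H$ has a schedule of makespan at most $T$, then it has one with the same locations, margin $\mu T$ and makespan at most $(1+2\varepsilon)T$.*

*Proof.* Let $\eta=\varepsilon(\varepsilon/7)^H$ and $\mu=2^{-\lceil5/\eta\rceil}$. Let $N(\sigma)$ count the server jobs longer than $\sigma$. The sum of $\sigma(2N(\sigma)+1)$ over $\sigma=T/2,T/4,\dots$ is at most $5T$. So we can fix $\sigma\ge\mu T$ with $\sigma(2N(\sigma)+1)\le\eta T$. Call the server jobs longer than $\sigma$ *large* and the other server jobs *small*.

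Put $s_d=\sigma(7/\varepsilon)^d$, and let $S(j)$ be the given start times. Let $\nu(j)$ be twice the number of large jobs completed by time $S(j)$, plus one if $j$ is large. Define
$$\tau(j)=(1+\varepsilon)S(j)+s_H\,\nu(j).$$
Since $\nu$ does not decrease along edges, the times $\tau$ respect all lags.

The *depth* of $j$ is the number of edges on a longest path from the source to $j$. Release a job of depth $d$ at time $\tau(j)+s_d$. Cloud jobs and large jobs start when released. Schedule the small jobs greedily without preemption, giving priority to smaller depth and ignoring both the edges and the large jobs. We claim that every job $j$ of depth $d$ starts in
$$[\,\tau(j)+s_d,\ \tau(j)+s_{d+1}-\sigma\,].\tag{1}$$

Only small jobs need an argument. Suppose $j$ waits until time $t$. Let $t_0$ be minimal such that, throughout $[t_0,t)$, some released small job of depth at most $d$ is waiting. The server is busy during this interval. Every job started in it has depth at most $d$ and was released no earlier than $t_0$.

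The $\tau$-values of these jobs lie in $[t_0-s_d,t]$. Hence their original start times lie in an interval of length $(t-t_0+s_d)/(1+\varepsilon)$. Counting also a job that is already running at $t_0$, we get
$$t-t_0\le\frac{t-t_0+s_d}{1+\varepsilon}+2\sigma .$$
Thus $j$ waits at most $(s_d+4\sigma)/\varepsilon\le5s_d/\varepsilon$, which gives (1).

Depth increases along every edge, so (1) yields margin $\sigma$. Suppose server job $i$ ran before server job $j$ and at least one of them is large. Then $\tau(j)\ge\tau(i)+p_s(i)+s_H$, so by (1) they still do not overlap. The makespan is at most $(1+\varepsilon)T+s_H(2N(\sigma)+1)\le(1+2\varepsilon)T$. ∎

**Theorem 4.** *For bounded treewidth, bounded height and fixed $\varepsilon>0$, there is a polynomial-time algorithm with stretch $1+\varepsilon$.*

*Proof.* Apply Lemma 3 to an optimal schedule and call the result the *reference*. Let $\gamma=\mu T/3$.

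A state of $j$ consists of a location where $j$ takes time at most $T$, and a *type* $(r(j),r'(j))$ of two integers in $[0,(1+2\varepsilon)T/\gamma]$. In the reference, these are the start and completion times divided by $\gamma$ and rounded down. For every edge require
$$\gamma r(j)\ge\gamma r(i)+\mathrm{lag}(i,j)+2\gamma.\tag{2}$$
The reference satisfies (2) because of its margin.

The *signature* of a solution records two numbers for each type: how many server jobs have this type, and the sum of $\lfloor np_s(j)/\gamma\rfloor$ over them. There are constantly many types, so Lemma 2 finds a cheapest solution for each signature.

For each such solution, start every cloud job at $\gamma r(j)$. Run the server jobs in lexicographic order of type, each as early as possible but not before $\gamma r(j)$. Return the cheapest result that is valid and has makespan at most $(1+3\varepsilon)T$.

Consider the solution with the signature of the reference. Its cost is at most optimal. On any set of types, its server load exceeds that of the reference by at most $\gamma$. Let $j$ be a server job, and let $i$ be the last server job up to and including $j$ that starts exactly at $\gamma r(i)$.

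- If $r'(j)=r(j)$, the reference runs all server jobs with types from that of $i$ to that of $j$ within $[\gamma r(i),\gamma(r(j)+1)]$.
- If $r'(j)>r(j)$, only one server job has the type of $j$, since two would overlap in the reference. The same containment then holds for the types before it, starting with that of $i$.

In both cases $j$ starts by $\gamma r(j)+2\gamma$. By (2) the schedule is valid, and its makespan is at most $(1+3\varepsilon)T$. Rescale $\varepsilon$. ∎

A planar graph of radius $r$ has treewidth at most $3r+1$ [21], and every job is within distance $H$ of the source. Hence:

**Corollary 1.** *The makespan admits a PTAS on planar task graphs of bounded height.*

## 4 Arbitrary Task Graphs

**Theorem 5.** *There is a polynomial-time algorithm with stretch $O(\sqrt{n\log n})$.*

We use the following observation twice. Let the edges have lengths $\rho\ge 0$ with $\sum c(i,j)\rho(i,j)\le T$ on every path. Suppose $X$ cuts no heavy edge, and a set $R$ contains an end of every cut edge shorter than $\eta$. Then
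$$\mathrm{delay}(X)\le T/\eta+2T|R|.\tag{3}$$
Indeed, the edges of length at least $\eta$ on a path have total delay at most $T/\eta$, and each job of $R$ meets at most two edges of the path.

### 4.1 The Relaxation

Let $Q$ consist of all $y\in[0,1]^{\mathcal J}$ such that

- $y_j=1$ if $p_c(j)>T$, and $y_i=y_j$ on heavy edges;
- $\sum_jp_s(j)y_j\le T$;
- $\sum c(i,j)|y_i-y_j|\le T$ on every path.

**Lemma 4.** *Given $y\in Q$, one can find $X\supseteq\{j:y_j\ge1/2\}$ with $\mathrm{load}(X)+\mathrm{delay}(X)=O(\sqrt n)\,T$ in polynomial time.*

*Proof.* Split $[1/4,1/2)$ into $g=\lceil\sqrt n\,\rceil$ equal intervals. One of them contains at most $\sqrt n$ of the values $y_j$. Let $\theta$ be its midpoint and $X=\{j:y_j\ge\theta\}$. The load is at most $4T$. Apply (3) with lengths $|y_i-y_j|$, with $\eta=1/(8g)$, and with $R$ the set of jobs in that interval. ∎

Thresholding alone may increase the cost. We therefore introduce symmetric variables $y_{ij}$, meant to indicate that both $i$ and $j$ are on the server. Put $y_i=y_{ii}$ and $\rho(i,j)=y_i+y_j-2y_{ij}$. With the convention $\infty\cdot0=0$, minimize $\sum_jp_c(j)(1-y_j)$ subject to the following:

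- $(y_j)_j\in Q$, and $(y_{ij})_j\in y_iQ$ for every $i$;
- $\rho$ satisfies the triangle inequality;
- $\sum c(i,j)\rho(i,j)\le T$ and $\sum p_c(j)(1-y_j)\le T$ on every path.

This is a relaxation, and it is solvable in polynomial time since path constraints can be separated by computing longest paths. The constraints imply $\rho(i,j)\ge y_i-y_{ij}\ge y_i-y_j$, and $\rho=0$ on heavy edges.

### 4.2 Rounding

Let $\eta=(n\log n)^{-1/2}$. We partition the jobs into clusters. Repeatedly choose a remaining job $i$ with largest $y_i$ as the center of a new cluster $C$. Set $q_C=y_i$ and $m=\lfloor q_C/(2\eta)\rfloor$. Let $B_k$ be the set of remaining jobs within $\rho$-distance $k\eta$ of $i$.

- If $m\ge\log n$, some $k<m$ satisfies $|B_{k+1}|\le n^{1/m}|B_k|\le(1+\frac{\log n}m)|B_k|$. Take $C=B_k$ and $R_C=B_{k+1}\setminus B_k$.
- Otherwise take $C=R_C=B_0$.

Remove $C$ and continue. In both cases $q_C|R_C|\le4\eta|C|\log n$. Every $j\in C$ satisfies
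$$q_C/2\le y_{ij}\le y_j\le q_C,\tag{4}$$
and no heavy edge joins two clusters.

Let $R$ be the union of all sets $R_C$, and put $\beta(C)=R_C\cup(R\cap C)$. This set contains an end of every edge shorter than $\eta$ between $C$ and another cluster $C'$. If $C'$ is later, $R_C$ contains an end. If $C'$ is earlier and of the first kind, the end in $C$ lies in $R_{C'}$. If $C'$ is earlier and of the second kind, then $C$ is of the second kind too, so $R_C=C$.

The values $q_C$ do not increase over time. Hence
$$\sum_Cq_C|\beta(C)|\le2\sum_Cq_C|R_C|\le8/\eta .$$
Give $C$ the price $\kappa(C)=\mathrm{load}(C)+2T|\beta(C)|$. By (4), $\sum_Cq_C\kappa(C)\le2T+16T/\eta$.

Select every cluster with $q_C>1/2$. For those with $0<q_C\le1/2$, choose $x_C\in[0,1]$ minimizing $\sum x_C\kappa(C)$ subject to $\sum x_Cp_c(C)\ge\sum q_Cp_c(C)$. The choice $x=q$ is feasible, and some optimum has at most one fractional cluster $C^*$. Select also the clusters with $x_C=1$.

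The selected clusters have total price $O(T/\eta)$. By (3), their union $X_1$ has load and delay $O(T/\eta)$.

If $C^*$ exists, let $i$ be its center and apply Lemma 4 to $(y_{ij}/y_i)_j\in Q$. By (4), the resulting set $X_2$ contains $C^*$. Otherwise let $X_2=\emptyset$.

Take $X=X_1\cup X_2$. Load and delay are subadditive under unions, so both are $O(T/\eta)$. Every cloud job has $y_j\le1/2$, so $\mathrm{len}(X)\le\mathrm{delay}(X)+2T$. The cost is at most $\sum_{q_C\le1/2}(1-q_C)p_c(C)$, which by (4) is at most the value of the relaxation. Lemma 1 completes the proof of Theorem 5. ∎

## 5 A Gap for Monotone Formulas

A *monotone formula* is built from variables and constants using $\wedge$ and $\vee$. We reduce from the NP-complete Exact Cover problem [22]: given a family of sets, does some subfamily partition the universe?

**Theorem 6.** *Given an Exact Cover instance of size $N$ and an integer $h\ge2$, one can construct in time $(Nh)^{O(1)}$ a monotone formula whose variables are partitioned into blocks of size $h$, such that:*

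- *If there is an exact cover, some satisfying assignment has at most one true variable per block.*
- *Otherwise, every satisfying assignment makes an entire block true.*

### 5.1 Programs and Representations

A *program* of length $m$ over an alphabet $\Sigma$ consists of monotone formulas $E_i(a,b)$ for $1\le i\le m$ and $a,b\in\Sigma$. It *accepts* an assignment if there are $a_0,\dots,a_m\in\Sigma$ such that every $E_i(a_{i-1},a_i)$ is true. Its size is the total size of these formulas. In particular, an automaton that guesses $m$ symbols in one pass, with transitions guarded by monotone formulas, is a program of length $m$ over its state set.

An *$m$-formula* is a monotone formula whose leaves are programs of length at most $m$.

**Definition 1.** Let $\Phi(x,z)$ be an $m$-formula or an ordinary monotone formula, with the auxiliary variables $z$ partitioned into *lists*. Call $z$ *$M$-sparse* if every list has at most $M$ true variables. We say that $\Phi$ *$M$-represents* a Boolean function $f(x)$ if

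- whenever $f(x)$ is true, some $1$-sparse $z$ satisfies $\Phi(x,z)$;
- whenever $f(x)$ is false, no $M$-sparse $z$ satisfies $\Phi(x,z)$.

Representations compose. If each leaf program of $\Phi$ is replaced by an $M'$-representation of it, with $M'\ge M$ and fresh lists, the result still $M$-represents $f$. Both conditions follow from monotonicity.

We first represent Exact Cover using long programs. We then shorten the programs three times and finally remove them. Throughout, $M\ge4$ and $\Sigma=\{0,\dots,M-1\}$. Smaller alphabets are padded with false entries.

### 5.2 Fingerprints

Let $m\le M$, and let $q$ be a prime with $2M^4<q\le4M^4$. For $y\in\Sigma^i$ and $\tau\in\mathbb F_q$, put $f_\tau(y)=\sum_jy_j\tau^{j-1}$. For each $i\le m$ and $\tau$, create a *fingerprint list* $\{z(i,\tau,a):a\in\mathbb F_q\}$.

A string $y\in\Sigma^i$ *passes* $\tau$ if $z(i,\tau,f_\tau(y))$ is true. A string in $\Sigma^m$ is *supported* at $\vec\tau\in\mathbb F_q^5$ if each of its nonempty prefixes passes all five entries of $\vec\tau$. For any single string, there is a $1$-sparse assignment that supports it at every $\vec\tau$.

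**Lemma 5.** *For every $M$-sparse assignment there is a $\vec\tau$ at which fewer than $2M^2$ strings are supported.*

*Proof.* Call a string *popular* if it passes at least $q/M$ values of $\tau$. Suppose there were $2M^2$ popular strings of length $i$. Any two have equal fingerprints for at most $M$ values of $\tau$. So the $q$ lists for length $i$ would contain at least
$$2M^2\cdot\frac qM-\binom{2M^2}2M>Mq$$
true variables, a contradiction.

Call an unpopular string a *candidate* if deleting its last symbol leaves a popular or empty string. There are at most $m\cdot 2M^2\cdot M\le2M^4$ candidates. Each passes five independent random values with probability less than $M^{-5}$. Hence there is a $\vec\tau$ such that no candidate passes all its entries. By induction on prefixes, every string supported at this $\vec\tau$ is popular. ∎

**Lemma 6.** *For $M\ge N$, the answer to an Exact Cover instance is $M$-represented by an $M$-formula that can be constructed in time $M^{O(1)}$.*

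*Proof.* Let the sets be $A_1,\dots,A_m\subseteq\{0,\dots,u-1\}$, and let $p$ be a prime with $2M^3<p\le4M^3$. A vector $y\in\{0,1\}^m$ is an exact cover if and only if
$$P_y(\xi)=\sum_jy_j\sum_{e\in A_j}\xi^e-\sum_{e<u}\xi^e$$
is the zero polynomial over $\mathbb F_p$.

Let $B_{\vec\tau,\xi}$ be the program that guesses $y$ and checks that it is supported at $\vec\tau$ and that $P_y(\xi)=0$. It needs to store only six running sums. Take the conjunction of these programs over all $\vec\tau$ and all $\xi\in\mathbb F_p$.

An exact cover gives a $1$-sparse satisfying assignment. If there is none, consider an $M$-sparse assignment and choose $\vec\tau$ by Lemma 5. The polynomials of the supported vectors have fewer than $2M^3$ roots in total. For any other $\xi$, the program $B_{\vec\tau,\xi}$ rejects. ∎

### 5.3 Shortening a Program

**Lemma 7.** *Let $k\ge2$ and $d\ge1$. A program of size at most $M$ and length at most $k^d<M$ is $M$-represented by a $(k+1)(3d+1)$-formula that can be constructed in time $(M(k\log M)^d)^{O(1)}$.*

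We read the formula as a game in which a prover chooses at disjunctions and a verifier at conjunctions. The verifier searches for a false transition in the prover's sequence. It cannot afford to ask for whole symbols, so it asks for short hashes and may take wrong turns.

*Proof.* **Walks and histories.** Pad the program to length $k^d$ with true entries. Form the tree of intervals with root $[0,k^d]$, in which each interval longer than one is split into $k$ equal children. The *checkpoints* of a node are its endpoints and those of its children.

A *walk* $\omega=(v_0,\dots,v_t)$ starts at the root and moves along tree edges in either direction. It is *full* if $t=3d$. Let $I(\omega)$ be the set of checkpoints of its nodes. For a full walk, $|I(\omega)|\le(k+1)(3d+1)$.

A *history* on $\omega$ is a map $y:I(\omega)\to\Sigma$, read as a string in increasing order of checkpoints. It is *legal* if $E_i(y_{i-1},y_i)$ is true whenever $i-1,i\in I(\omega)$. Write $y^{t}$ for its restriction to the walk $(v_0,\dots,v_t)$. Each full walk gets its own fingerprint lists.

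Put
$$W=2M^2(k+1)^{3d},\qquad\lambda=\lceil9W^{1/d}\rceil,\qquad L=(k+1)(3d+1)\lceil\log M\rceil,$$
and choose a prime $p\in[\lambda^2L,2\lambda^2L]$. For $\sigma\in\mathbb F_p$, define $g_\sigma(y)$ by writing each symbol of $y$ with $\lceil\log M\rceil$ bits and evaluating at $\sigma$ the polynomial that has these bits as coefficients. Two distinct histories on the same walk collide for at most a $\lambda^{-2}$ fraction of all $\sigma$.

**The formula.** In rounds $t=0,\dots,3d-1$, the verifier chooses $\sigma_t\in\mathbb F_p$, the prover chooses $\alpha_t\in\mathbb F_p$, and the verifier chooses a neighbor $v_{t+1}$ of $v_t$. Finally, the verifier chooses $\vec\tau$.

The leaf program guesses a history $y$ on the resulting full walk. It checks that $y$ is legal, that $y$ is supported at $\vec\tau$, and that $g_{\sigma_t}(y^t)=\alpha_t$ for all $t$. It stores the last symbol, five fingerprints and $3d$ running sums. Since $p^{3d}\le(200L)^{3d}W^6$ and $d\le\log M$, the size is as claimed.

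If the original program accepts, fix an accepting sequence. For each full walk, support the restriction of this sequence, and let the prover answer according to it. The prover wins, and the assignment is $1$-sparse.

Now suppose the original program rejects, and fix an $M$-sparse assignment. We construct a winning strategy for the verifier. For each full walk, choose $\vec\tau$ by Lemma 5. Let $\mathcal D$ be the set of legal supported histories on all full walks, each taken together with its walk. Then $|\mathcal D|\le W$.

**Every member of $\mathcal D$ makes many wrong moves.** For a legal history $y$, call an interval $[i,j]$ with assigned endpoints *broken* if no sequence of true transitions leads from $y_i$ at position $i$ to $y_j$ at position $j$. The root is broken. A visited broken inner node has a broken child, and by legality no leaf is broken.

Start at the root, and descend to the leftmost broken child as long as the current node has been visited. This ends at an unvisited node $u(y)$. The *correct move* for $y$ is the step from the end of its walk towards $u(y)$.

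Let $y\in\mathcal D$. The descent for $y$ extends the descent for $y^t$, and no node of the subtree of $u(y^t)$ has been visited by time $t$. So the correct move for each $y^t$ is the step towards the single node $u(y)$. The distance to this node is initially at most $d$. It falls by one with each correct move and rises by one with each wrong move. Hence at least $d$ of the $3d$ moves are wrong.

**The strategy.** Let $\mathcal D_t\subseteq\mathcal D$ consist of the members that agree with $v_0,\dots,v_t$ and with the answers $\alpha_0,\dots,\alpha_{t-1}$. Give such a member the weight $\lambda^{-e}$, where $e$ counts its wrong moves in rounds $t,t+1,\dots$. Let $\Psi_t$ be the total weight. Then
$$\Psi_0\le W\lambda^{-d}\le9^{-d},\qquad\Psi_{3d}=|\mathcal D_{3d}|.$$

In round $t$, group the members by $y^t$. Sum the products of the weights of two groups over all ordered pairs of distinct groups that collide under $g_\sigma$. By averaging, the verifier can choose $\sigma_t$ so that this sum is at most $\Psi_t^2/\lambda^2$.

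Suppose the groups with hash value $\alpha_t$ have total weight $V$, and the heaviest has weight $V^*$. They contribute at least $V(V-V^*)\ge(V-V^*)^2$ to the sum. Therefore $V-V^*\le\Psi_t/\lambda$.

The verifier makes the correct move for the heaviest of these groups, or any move if there is none. The weight of that group does not grow, and every other weight grows by at most a factor $\lambda$. Thus
$$\Psi_{t+1}\le V^*+\lambda(V-V^*)\le2\Psi_t.$$
It follows that $|\mathcal D_{3d}|\le(8/9)^d<1$. With the chosen $\vec\tau$, the leaf program rejects. ∎

### 5.4 Removing a Very Short Program

For a very short program, the prover can be bound to all its symbols at once. The verifier sends a random string, and the prover returns it sorted in an order that depends on the symbols. If the answer could be explained by two different symbols, the random string would be compressible.

**Lemma 8.** *Let $s=16\lceil\log M\rceil$. A program of size at most $M$ and length $m<M$ is $M$-represented by an ordinary monotone formula that can be constructed in time $\big(M(2s+1)^{2^{m+1}}\big)^{O(1)}$.*

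*Proof.* Greedily choose $M$ binary words of length $s$ with pairwise distance at least $s/4$. This is possible because a ball of radius $s/4$ contains at most an $e^{-s/8}\le1/M$ fraction of all words. Replace each bit by $01$ or $10$. The supports of the resulting words are sets $C(a)\subseteq[2s]$, $a\in\Sigma$, with
$$|C(a)|=s,\qquad|C(a)\cup C(b)|\ge5s/4\quad(a\ne b).$$

A *layout* is a tuple $S=(S_0,\dots,S_m)$ of $s$-subsets of $[2s]$ such that the membership vectors of $1,\dots,2s$ are lexicographically sorted. It is determined by the multiplicities of these vectors, so there are at most $(2s+1)^{2^{m+1}}$ layouts.

For $0\le i\le m$ and $u\in\{0,1\}^s$, create the list $\{z(i,u,a,v):a\in\Sigma,\ v\in\{0,1\}^s\}$. With $t$ and $w$ ranging over $\{0,1\}^{2s}$, the formula is
$$\bigwedge_{t}\ \bigvee_{w,S}\ \bigwedge_{i=1}^m\ \bigvee_{a,b}\ \big(E_i(a,b)\wedge O_{i-1}(a)\wedge O_i(b)\big),$$
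where $O_i(a)=z(i,\,w|_{S_i},\,a,\,t|_{C(a)})$.

Let $a_0,\dots,a_m$ be an accepting sequence. Choose a permutation $\pi$ of $[2s]$ such that the sets $S_i=\pi(C(a_i))$ form a layout. Answer $t$ with this layout and with the string given by $w_{\pi(j)}=t_j$. Then $w|_{S_i}$ determines $t|_{C(a_i)}$, so one true variable per list suffices.

Conversely, fix an $M$-sparse assignment. Call $t$ *ambiguous* if, for some $i,u$ and $a\ne b$, both $z(i,u,a,t|_{C(a)})$ and $z(i,u,b,t|_{C(b)})$ are true. A fixed pair of such variables prescribes at least $5s/4$ bits of $t$. So the fraction of ambiguous strings is at most
$$(m+1)\,2^s\,M^2\,2^{-5s/4}\le M^3\cdot M^{-4}<1.$$
Choose a $t$ that is not ambiguous. For any $w$, $S$ and $i$, at most one $a$ makes $O_i(a)$ true. If the formula holds, the pairs chosen in the inner disjunctions must therefore fit together into an accepting sequence. ∎

### 5.5 Proof of Theorem 6

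Let $M_0=\max\{N,2h^2\}$ and start with Lemma 6 for $M_0$. In each of the following four steps, replace all leaf programs. Each time, use a parameter $M=M_0^{O(1)}$ that is at least $M_0$ and large enough for the hypotheses of the lemma applied.

1. Apply Lemma 7 with $k=\lceil\log M_0\rceil$ and $d=\lceil\log M_0/\log k\rceil$. Here $\log M=O(k)$, so $(k\log M)^d=M_0^{O(1)}$. The length becomes $O(\log^2M_0)$.
2. Apply Lemma 7 with $k=2$ and $d=O(\log\log M_0)$. The length becomes $O(\log\log M_0)$.
3. Apply it again with $k=2$. The length becomes $O(\log\log\log M_0)$.
4. Apply Lemma 8. Now $(2s+1)^{2^{m+1}}=M_0^{o(1)}$.

Each step takes polynomial time. We obtain an ordinary monotone formula that $M_0$-represents the answer.

It remains to turn lists into blocks. Number the variables of each list by distinct elements of $\mathbb F_P$, for a polynomially bounded prime $P\ge h$. For each list and each $(\alpha,\beta)\in\mathbb F_P^2$, create a block of $h$ new variables. Associate old variable number $a$ with variable number $((\alpha a+\beta)\bmod P)\bmod h$ of that block. Replace each old variable by the conjunction of its associated variables.

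A $1$-sparse satisfying assignment becomes one with at most one true variable per block.

If there is no exact cover, every satisfying assignment makes $\ell>2h^2$ of these conjunctions true for some list. For random $(\alpha,\beta)$, their images are pairwise independent, and each takes any given value with probability at least $1/(2h)$. By Chebyshev's inequality, a given value is missed with probability at most $2h/\ell<1/h$. So for some $(\alpha,\beta)$ no value is missed, and that entire block is true. ∎

## 6 Hardness of Approximation

Take the formula of Theorem 6 and eliminate its constants. If it collapses to a constant, the Exact Cover instance is decided.

Otherwise build a series-parallel multigraph $K$ with terminals $s,t$. A leaf becomes an edge labeled by its variable, a disjunction becomes a series composition, and a conjunction becomes a parallel composition. By induction, an assignment satisfies the formula exactly if the edges with true labels separate $s$ from $t$.

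### 6.1 Task Graphs of Given Height

We use unit sizes and the delays $0$, $D$ and $hD$, where $D$ is the number of jobs apart from the ballast defined below. The budget is $n$, so it imposes no restriction. Edges have delay $0$ unless stated otherwise.

The *frame* consists of the following parallel branches from the source to the sink.

- For each block there is a path through *separators* $g_0,\dots,g_h$. For each edge $e$ of $K$ labeled by the $i$-th variable of this block, add a path $g_{i-1}\to a_e\to b_e\to g_i$. The edge $(a_e,b_e)$ has delay $D$.
- For each vertex $v\ne s$ of $K$ there is a path through a single job $v$. We identify $s$ with the sink.

A *tie* between two jobs is a new job with an edge of delay $hD$ to each of them. For now, its only predecessor is the source. For each edge $e$ of $K$, tie $a_e$ to one end of $e$ and $b_e$ to the other.

Finally, add $hD$ *ballast* jobs. Each has an edge of delay $hD$ from $t$ and an edge to the successor of $t$ in the frame. The height is at most $3h+3$.

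**Lemma 9.** *If there is an exact cover, the optimal makespan is at most $2D$. Otherwise it is at least $hD$.*

*Proof.* Take a satisfying assignment with at most one true variable per block. Put a vertex of $K$ on the server if it is connected to $s$ by edges with false labels, and in the cloud otherwise. Let tie jobs and the jobs $a_e,b_e$ follow their vertices. Put the separators on the server, and the ballast in the cloud together with $t$.

No edge of delay $hD$ is cut, and $(a_e,b_e)$ is cut only if the label of $e$ is true. So each path has delay at most $D$. A path also contains at most one ballast job. Hence the server load and the cloud time of a path add up to at most $D$, and Lemma 1 gives makespan at most $2D$.

Now suppose there is no exact cover, but some schedule has makespan less than $hD$. It cuts no edge of delay $hD$, so tied jobs have the same location. Job $t$ is in the cloud, since otherwise all $hD$ ballast jobs would be on the server. As $s$ is on the server, the edges $e$ for which $(a_e,b_e)$ is cut separate $s$ from $t$ in $K$.

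Their labels satisfy the formula and therefore include an entire block. The branch of this block contains a path with $h$ cut edges of delay $D$, a contradiction. ∎

Choosing $h=\lfloor H/3\rfloor-1$ shows that Theorem 2 is optimal up to a constant factor.

**Theorem 7.** *For every fixed $H\ge12$, it is NP-hard to approximate the makespan within $H/6-1$ on task graphs of height at most $H$, even with unit sizes.*

### 6.2 Planar Task Graphs

Both the frame and $K$ are planar. We draw one on top of the other, so that the only crossings are between a connection of $K$ and a frame edge of delay $0$. Such a crossing can be replaced by a job.

**The overlay.** Temporarily contract each frame edge $(a_e,b_e)$ to a vertex $m_e$, and subdivide each edge $e$ of $K$ by the same vertex $m_e$. Call the subdivided graph $K'$. All its vertices are now shared with the frame.

Take a planar straight-line drawing of $K'$ with distinct $x$-coordinates. Take one of the frame, in its series-parallel embedding, with distinct $y$-coordinates. Transform the first by $(x,y)\mapsto(x,y+\varphi(x))$ and the second by $(x,y)\mapsto(x+\psi(y),y)$. Choose the piecewise linear functions $\varphi,\psi$ so that, in both drawings, each shared vertex ends up with its $x$-coordinate from the first and its $y$-coordinate from the second.

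Both maps are homeomorphisms, so each drawing stays planar, with polynomially many segments. After a slight perturbation of bends and unshared vertices, the drawings meet only in shared vertices and in polynomially many proper crossings.

Expand each $m_e$ back to $(a_e,b_e)$. Four edges meet at $m_e$: the incoming frame edge, the outgoing frame edge and two edges of $K'$. In any cyclic order they split into two consecutive pairs, each with one frame edge and one edge of $K'$. So $a_e$ and $b_e$ each receive one edge of $K'$, and no crossing is added.

Put a job at every crossing. It subdivides a frame edge into two edges of delay $0$ with the same direction. Replace every resulting piece of an edge of $K'$ by a tie, with the tie job drawn on that piece.

**Predecessors for the ties.** The frame is series-parallel with at least two branches. So each of its faces, including the outer one, is bounded by two directed paths with a common first vertex $o$. This vertex has two outgoing frame edges. It is therefore the source or a separator, and no tie ends in it.

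The ties in a face are noncrossing chords. They divide the face into regions that form a tree, which we root at the region touching $o$. In the root region, draw an edge of delay $0$ from $o$ to each tie job on its boundary. In every other region, draw such edges from the tie job on the parent chord to the other tie jobs on its boundary. These replace the edges from the source to the tie jobs.

Finally, draw the ballast alongside the frame edge leaving $t$. The task graph is now planar, and $D$ again counts all jobs except the ballast.

**Correctness.** The tie jobs of a face form a forest below $o$. A directed path that leaves the frame through tie jobs leaves at $o$ and returns at another vertex of the same face, which $o$ also reaches within the frame. A detour through the ballast is parallel to a frame edge. Hence the graph is acyclic, and the edges $(a_e,b_e)$ on any directed path also lie on a common frame path. Source and sink remain unique.

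Each original tie has become a chain of ties, and distinct chains have no inner job in common. In the first part of the proof of Lemma 9, let all jobs of a chain follow its vertex of $K$. Both parts then apply unchanged.

Choose $h=4N$. The instance has $n=N^{O(1)}$ jobs, so the gap $h/2$ exceeds $n^\delta$ for some constant $\delta>0$. We conclude:

**Theorem 8.** *For some $\delta>0$, it is NP-hard to approximate the makespan within $n^\delta$ on planar task graphs, even with unit sizes, three delay values and no budget restriction.*

*Proof of Theorem 1.* For every planar graph $F$, the graphs without an $F$-minor have bounded treewidth [23]. So if $\mathcal C$ misses a planar graph, Theorem 3 applies. Otherwise Theorem 8 applies. ∎

## 7 Future Work

**The exponent.** Our $\delta$ is very small, and we do not determine the optimal exponent for planar or arbitrary task graphs. Unless P = NP, it lies between $\delta$ and $1/2$.

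**The constant.** We do not know whether $2+\varepsilon$ is best possible for bounded treewidth and unbounded height. We leave the existence of a PTAS open even for parallel chains between source and sink.
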